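# The Computation Cost of Model Fusion from Unauthorized Clients: Round–Work Trade-Offs in Federated Learning

Claude

*Autonomous unpublished manuscript*

**Abstract:** Li, Chen and Yu proposed FedUMF, in which clients that are not authorized to upload keep computing gradients in case they are selected later. We ask how much of this speculative work is needed to save communication rounds. We study high-dimensional smooth problems with bounded gradient variance, identically distributed clients, and authorizations that are independent of the gradients. Let $Q$ be the sample complexity, and let $N$ be $\sqrt{L/\mu}$ for strongly convex losses and $L\Delta/\epsilon^2$ for non-convex losses. Suppose that $M$ of $n$ clients are selected uniformly in each round. To finish in $T$ rounds, where $T$ is at least the noise-free round complexity and a large constant factor below that of minibatch training, every randomized algorithm must compute $\Omega(Q\max\{1,nN/(MT)\})$ gradients. This is attained, up to constants in rounds and work, whenever the clients have the capacity for that many gradients. The lower bound extends to every stationary authorization process with arbitrary forecasts, and depends on how well clients can predict their own authorization. For non-convex losses and independent clients, the extension is also tight up to constants.

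**Keywords:** federated learning; lower bounds; model fusion; partial participation

**MSC:** 68W40; 68Q25; 90C15; 90C60

## 1. Introduction

Federated learning (FL) trains a shared model on data that stay on the clients' devices. Because the uplink is scarce, FedAvg [2] lets only $M$ of the $n$ clients report in each round, and leaves the others idle.

Li, Chen and Yu [1] observed that these idle clients can still hear the broadcast and compute. In their algorithm FedUMF, every client takes $K$ stochastic gradient steps per round. An unauthorized client stores its update, fuses it into the model if it is selected next, and otherwise overwrites it. The number of uploads is unchanged, but the computation per round grows by the factor $n/M$.

Computation on edge devices costs energy, so it matters whether this expense can be avoided. A better algorithm might keep old gradients, activate only a few clients, or let each client decide from its own observations whether to continue. We show how far all such improvements can go.

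The main fact is that gradients expire. In a run of $T$ rounds on our hard instances, the value of a gradient decays exponentially with the time it waits for an upload, on the time scale $T/N$. This holds even with unlimited memory and message size. Speculation is therefore efficient only if clients can predict who will be authorized within about $T/N$ rounds.

Our contributions are listed below. They concern identically distributed clients, with $T$ between the noise-free round complexity and a small constant times $Q/K$.

1. We prove a joint lower bound on rounds and work for all randomized algorithms and all stationary authorization processes that are independent of the gradients (Theorem 1).
2. When the clients' authorization processes are independent, we match the bound without any mixing assumption. The match is up to constants for non-convex losses, and up to one logarithm for strongly convex losses (Theorem 2).
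3. For the uniform selection of [1], consider a speed-up $s=Q/(MKT)$ above an absolute constant. When it is attainable, it costs $\Theta(\max\{Q,nKNs\})$ gradients for both kinds of loss. Under mean-squared smoothness the same law holds with a smaller $N$, up to powers of $\log s$ (Theorem 3).

For example, take a non-convex loss with $L,\Delta,\sigma,M,K$ fixed and $n\ge\epsilon^{-2}$. Minibatch SGD uses order $\epsilon^{-4}$ rounds and gradients. FedUMF needs the same order of rounds and $\Omega(n\epsilon^{-4})$ gradients. For $\epsilon^{-3}\ll T\ll\epsilon^{-4}$, the optimal work is of order $n\epsilon^{-6}/T$.

Section 2 reviews earlier work. Section 3 gives the model and the algorithm, and Section 4 contains the analysis. Section 5 treats two examples, and Section 6 concludes.

## 2. Related Works

Partial participation is analyzed in [5,6]. Besides [1], Refs. [3,4] let clients compute continuously while the server polls them at random, and prove convergence of particular algorithms.

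Refs. [7–9] give lower bounds on the total number of gradients. Refs. [10,11] give lower bounds for parallel methods whose pattern of queries and communication is fixed in advance. Refs. [12–15] study optimal time under prescribed computation speeds, delays and bandwidths. The closest is [13], whose lower bound for identically distributed workers covers zero-respecting methods and loses a factor $\log n$. In these time models, a gradient that is computed and never used costs nothing. We know of no earlier lower bound that couples rounds with total work when authorization is unpredictable. Ours exceeds the sample complexity by the factor $nN/(MT)$, which is unbounded in $n$.

Several tools are borrowed. Revealing a chain link with small probability is the idea of [9]. Our non-convex instance adapts the chain and soft projection of [8,9]. Our convex instance adapts the version of Nesterov's chain [17] with Lipschitz links from [11]. Random rotations are used as in [8,16]. Collecting a batch at a frozen model appears in [10,12], and our method for mean-squared smoothness combines normalized steps [18] with nested variance reduction [19]. The new ingredients are the delay-weighted progress bound (Lemma 2) and the reduction to a prediction problem.

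## 3. The Budgeted Fusion Algorithm

### 3.1. The FL Model

All $n$ clients have the same loss $\ell:\mathbb R^d\to\mathbb R$ and the same stochastic gradient oracle $g(\theta,\xi)$. Lower bounds for this case also apply to heterogeneous classes that contain it.

Authorization is governed by an *environment*. This is a stationary process $(E_t)_{t\in\mathbb Z}$, independent of the instance, the samples and the algorithm's random seed. The authorized set $S_t\subseteq[n]$ is a fixed function of $E_t$, and $E_t$ may also contain forecasts. The history $\mathcal E_t=\sigma(E_r:r\le t)$ is public at the start of round $t$. Each round $t=1,\dots,T$ has three steps.

1. The server broadcasts a message to all clients.
2. Each client chooses to make between $0$ and $K$ successive queries. A query names one or two points, draws a fresh sample $\xi$, and returns $g(\cdot,\xi)$ at those points.
3. The clients in $S_t$ upload a message.

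The server then outputs a point. Algorithms may be randomized and adaptive, have unlimited memory and message size, and know the problem parameters and the law of the environment. The *work* is the expected total number of queries.

Two kinds of environment are of particular interest.

- In the *uniform environment* of [1], the $E_t=S_t$ are independent uniform $M$-element subsets of $[n]$.
- In a *product environment*, $E_t=(E_t^1,\dots,E_t^n)$ consists of independent stationary processes, and $E_t^i$ determines whether $i\in S_t$. The processes may have different laws and arbitrarily long memory.

For an integer $h\ge1$, let
$$\pi_i^h=\Pr(i\in S_0\cup\dots\cup S_{h-1}\mid\mathcal E_0).$$
Define the *yield*
$$Y_h(w)=\sup\Big\{\mathbb E\sum_iw_i\pi_i^h:\ w_i\in[0,K]\text{ is }\mathcal E_0\text{-measurable},\ \mathbb E\sum_iw_i\le w\Big\}.\tag{1}$$
Out of $w$ gradients computed per round, $Y_h(w)$ is the largest expected number that can be uploaded within $h$ rounds. It is the Neyman–Pearson curve for predicting authorization, and it is concave and nondecreasing in $w$.

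### 3.2. Algorithm Description

In a product environment, $\pi_i^h$ depends only on the history of client $i$. Conditioning $w_i$ on that history changes neither sum in (1). We can therefore fix local rules $w_i$ with budget $w$ and yield at least $Y_h(w)/2$. Algorithm 1 uses them to supply gradients to a base method. An upload consists of one vector and one count.

> **Algorithm 1: Budgeted Fusion**
>
> Repeat the following phase of $2h$ rounds.
> 1. The server broadcasts the point $\theta$ requested by the base method. Clients clear their buffers.
> 2. In each of the first $h$ rounds, client $i$ evaluates $w_i$ on its current history and rounds it, independently and without bias, to an adjacent integer. It adds that many stochastic gradients at $\theta$ to its buffer.
> 3. In all $2h$ rounds, authorized clients upload the sum and count of their buffers, and then clear them.
> 4. If at least $hY_h(w)/4$ gradients have arrived, the base method takes one step with their mean. Otherwise it keeps $\theta$.

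## 4. Analysis of Convergence

We use the following assumptions.

**Assumption 1.** *The loss $\ell$ is $L$-smooth, and $\ell(0)-\inf\ell\le\Delta$.*

**Assumption 2.** *The loss $\ell$ is $\mu$-strongly convex.*

**Assumption 3.** *For all $\theta$, $\mathbb Eg(\theta,\xi)=\nabla\ell(\theta)$ and $\mathbb E\|g(\theta,\xi)-\nabla\ell(\theta)\|^2\le\sigma^2$.*

**Assumption 4.** *For all $\theta,\theta'$, $\mathbb E\|g(\theta,\xi)-g(\theta',\xi)\|^2\le L^2\|\theta-\theta'\|^2$.*

These differ from the assumptions of [1] in two respects. We bound the variance, because a uniform second-moment bound is incompatible with strong convexity on $\mathbb R^d$. Also, [1] writes its Lipschitz condition for stochastic gradients, and Assumption 4 is the mean-square version of that condition.

We consider three classes: strongly convex (SC), non-convex (NC), and non-convex with mean-squared smoothness (MS). In the table, $Q$ is the sample complexity, $T_0$ is the noise-free round complexity, and $N$ is the order of the length of our hard chain.

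| Class | Assumptions | $\epsilon$-solution | $Q$ | $N$ | $T_0$ |
|---|---|---|---|---|---|
| SC | 1, 2, 3 | $\ell(\theta)-\inf\ell\le\epsilon$ | $\sigma^2/(\mu\epsilon)$ | $\sqrt{L/\mu}$ | $N\ln(\Delta/\epsilon)$ |
| NC | 1, 3 | $\lVert\nabla\ell(\theta)\rVert\le\epsilon$ | $L\Delta\sigma^2/\epsilon^4$ | $L\Delta/\epsilon^2$ | $N$ |
| MS | 1, 3, 4 | $\lVert\nabla\ell(\theta)\rVert\le\epsilon$ | $L\Delta\sigma/\epsilon^3$ | $L\Delta/(\sigma\epsilon)$ | $L\Delta/\epsilon^2$ |

Throughout, $N$ exceeds a sufficiently large absolute constant, and $\Delta\ge20\epsilon$ in class SC. A pair $(T,W)$ is *achievable* if some $T$-round algorithm has work at most $W$ and returns an $\epsilon$-solution with probability at least $2/3$, on every instance of the class in every dimension. Implicit constants are absolute unless stated otherwise.

### 4.1. The Value of a Delayed Gradient

Let $U=(u_1,\dots,u_{4D})$ be a uniformly random orthonormal system in $\mathbb R^d$. Fix a map $\rho:\mathbb R^d\to\mathbb R^d$ with $\|\rho\|\le r$ and a threshold $\delta>0$, where $r$ and $\delta$ do not depend on $d$. The *reach* of $\theta$ is the largest $j$ with $|\langle u_j,\rho(\theta)\rangle|>\delta$, or $0$ if there is none.

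A *$(D,p)$-chain* is a family of instances $(\ell_U,g_U)$ in the class, defined for all large $d$, whose sample is a coin $z\sim\mathrm{Bernoulli}(p)$, with two properties.

- **(C1)** If $\theta$ has reach at most $k$, then $g_U(\theta,z)$ equals a fixed function of $\theta,z,k$ and the vectors $u_j$ with $j\le k+z$.
- **(C2)** No point of reach less than $D$ is an $\epsilon$-solution.

Run an algorithm on a chain. Draw an independent coin $z_q$ in advance for every *slot* $q=(i,t,k)$, meaning the $k$th possible query of client $i$ in round $t\ge1$. The slot's *delay* is
$$a_q=\min\{a\ge0:i\in S_{t+a}\},$$
which may be infinite.

Give every party a *level*, initially zero. At each broadcast, a client's level becomes the maximum of its own and the server's. A query with $z_q=1$ raises the client's level by one. At each upload, the server's level becomes the maximum of its own and the sender's. Let $P_t$ be the server's level after round $t$.

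We first establish three lemmas. They hold even if the algorithm knows the entire environment in advance.

**Lemma 1.** *For sufficiently large $d$, the output has reach at most $P_T$ with probability at least $5/6$.*

**Proof.** Consider an auxiliary run in which a client at level $k$ is always answered by the function in (C1) for that $k$. Fix the environment, the coins, the seed and an index $j$.

A party below level $j$ has received messages only from parties below level $j$, and its oracle replies involve only $u_1,\dots,u_{j-1}$. By induction over time, these vectors determine both which parties are below level $j$ and everything those parties have seen.

Given these vectors, $u_j$ is uniform on the unit sphere of their orthogonal complement. A point $\theta$ chosen by a party below level $j$ therefore satisfies
$$\Pr\big(|\langle u_j,\rho(\theta)\rangle|>\delta\big)\le\frac{r^2}{\delta^2(d-4D)}.$$
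Take a union bound over $j$ and the at most $2nKT+1$ query and output points. For large $d$, with probability at least $5/6$ every such point has reach at most its owner's level. On this event, (C1) and induction show that the auxiliary and real runs coincide. □

**Lemma 2.** *For every $\lambda\ge2Kp$,*
$$\mathbb EP_T\le2\lambda T+e^\lambda p\,\mathbb E\sum_{q\text{ used}}e^{-\lambda a_q}.\tag{2}$$

**Proof.** For $q=(i,t,k)$ with $a_q<\infty$, let $X_q$ count the coins equal to one among the slots of client $i$ after $q$ and up to round $t+a_q$. Unused slots are included in this count.

Suppose $P_T>0$. Let $t'$ be the last round in which the server's level rose, and let $i\in S_{t'}$ be a client that supplied the new level. Let $t''\le t'$ be the last round in which client $i$ and the server had equal levels just after the broadcast. Such a round exists, since round $1$ qualifies.

An upload makes the two levels equal at the next broadcast. Hence client $i$ was not authorized in rounds $t'',\dots,t'-1$. Also, no broadcast in rounds $t''+1,\dots,t'$ raised its level. So $P_T-P_{t''-1}$ is the number of its successful queries in rounds $t'',\dots,t'$, and this number is positive. If $q=(i,t,k)$ is the first of them, then
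$$t\ge t'',\qquad t+a_q=t',\qquad P_T\le P_{t''-1}+1+X_q.$$

Repeat the argument with $P_{t''-1}$ in place of $P_T$. This produces a set $\mathcal A$ of successful queries whose intervals $[t,t+a_q]$ are disjoint subsets of $[1,T]$. Thus $\sum_{q\in\mathcal A}a_q\le T$. Using $1+y\le e^y$,
$$P_T\le2\lambda T+\sum_{q\in\mathcal A}(1+X_q-2\lambda a_q)\le2\lambda T+\sum_{q\text{ used},\ a_q<\infty}z_qe^{X_q-2\lambda a_q}.$$

Now condition on the environment, which fixes all delays. The decision to use $q$ is independent of $z_q$ and of the coins counted by $X_q$. There are at most $K(a_q+1)$ of the latter, so
$$\mathbb E\big[z_qe^{X_q}\big]\le p\exp\big((e-1)pK(a_q+1)\big)\le pe^{\lambda(a_q+1)}.$$
Summing over the slots gives (2). □

**Lemma 3.** *Suppose the class contains a $(D,p)$-chain and $D/8\le T\le D/(16Kp)$. For large $d$, every algorithm with success probability at least $2/3$ satisfies, on this chain,*
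$$\mathbb E\sum_{q\text{ used}}\exp\Big(-\frac{D\,a_q}{8T}\Big)\ge\frac{D}{11p}.\tag{3}$$

**Proof.** Lemma 1 and (C2) give $\Pr(P_T\ge D)\ge1/2$, so $\mathbb EP_T\ge D/2$. Apply Lemma 2 with $\lambda=D/(8T)\in[2Kp,1]$, and use $4e<11$. □

### 4.2. Strongly Convex Loss Function

**Lemma 4.** *If $Q/N$ exceeds an absolute constant, class SC contains a $(D,p)$-chain with $D\le N$, $D=\Theta(N)$ and $D/p=\Theta(Q)$.*

**Proof.** Set
$$D=\lfloor N/\sqrt{384}\rfloor,\qquad\nu=\frac1{32D^2},\qquad\delta=\frac{\nu}{16D}.$$
Write $y_j=\langle u_j,x\rangle$, $\gamma(x)=\sqrt{1+\|x\|^2}$ and $\rho(x)=x/\gamma(x)$. Let $\phi$ be the convex function with $\phi(0)=0$ and $\phi'(v)=\min\{1,\max\{0,v\}\}$. Define
$$f_1=-y_1,\qquad f_j=\phi(y_{j-1}-y_j-2\delta\gamma)\quad(2\le j\le4D),\qquad F=\sum_{j=1}^{4D}f_j+\frac\nu2\|x\|^2.$$

*Curvature.* The gradient of $F$ is locally Lipschitz. Its Hessian is almost everywhere the sum of $\nu I$ and two terms. The term containing $\phi''$ is positive semidefinite, with norm at most $(2+2\delta\sqrt{4D})^2\le5$. Since $0\preceq\nabla^2\gamma\preceq I$, the term containing $\phi'$ lies between $-8D\delta I=-\frac\nu2I$ and $0$. Hence $F$ is $6$-smooth and $\nu/2$-strongly convex.

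*Values.* At $x=\sum_j(4D+1-j)u_j$,
$$F\le-4D+\frac{4D-1}2+\frac\nu2(4D)^3=-D-\frac12.$$
Since $\phi\ge0$ and $\phi(v)\ge v-\frac12$, for every $x$ and $k\le4D$ we have
$$F(x)\ge-y_k-\frac{k-1}2-2(k-1)\delta\gamma+\frac\nu2\|x\|^2.\tag{4}$$
If $x$ has reach less than $D$, then $|y_D|\le\delta\gamma$. Taking $k=D$ in (4) and using $\gamma\le1+\|x\|^2/2$ gives $F(x)\ge-D/2$. Thus $F(x)-\min F>D/2$.

Averaging (4) over $k$ gives, for all $x$,
$$F(x)\ge-\frac{\|x\|}{\sqrt{4D}}-D-\frac\nu2+\frac\nu4\|x\|^2\ge-10D.$$
Also $F(0)=0$.

*Oracle.* If $x$ has reach exactly $k$, return
$$\nabla F(x)+(z/p-1)\nabla f_{k+1}(x),$$
where $f_{4D+1}=0$. This is unbiased, with variance at most $4/p$. All $\nabla f_j(x)$ with $j\ge k+2$ vanish, and $z=0$ also removes $\nabla f_{k+1}$. Given any upper bound $k'\ge k$, the vectors $u_1,\dots,u_{k'}$ determine $k$. So (C1) holds.

*Scaling.* Let $\ell(\theta)=AF(\theta/b)$ with $A=2\epsilon/D$ and $A/b^2=L/6$, and rescale the oracle and $\rho$ accordingly. Then $\ell$ is $L$-smooth and strongly convex with constant $L/(384D^2)\ge\mu$. Its initial gap is at most $20\epsilon$, and (C2) holds. The variance is at most $\sigma^2$ for
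$$p=\frac{4\epsilon L}{3D\sigma^2}=\Theta(N/Q),$$
which is at most one by hypothesis. □

### 4.3. Non-Convex Loss Function

**Lemma 5.** *The statement of Lemma 4 also holds for classes NC and MS.*

**Proof.** Fix a smooth nondecreasing $\Psi$ equal to $0$ on $(-\infty,\frac12]$ and to $1$ on $[1,\infty)$. Let $\Phi(v)=6(\pi/2+\arctan v)$. For $y\in\mathbb R^D$, with $y_0=1$, put
$$f_j(y)=-\Psi(y_{j-1})\Phi(y_j),\qquad H=\sum_{j=1}^Df_j.$$
The Hessian of $H$ is tridiagonal with bounded entries. Thus $H$ is $O(1)$-smooth. Moreover, $\|\nabla H\|=O(\sqrt D)$ and $-6\pi D\le H\le0$.

Use only the first $D$ vectors, as the columns of $U$. Let $\delta=1/4$ and
$$\rho(x)=\frac{x}{\sqrt{1+\|x\|^2/r^2}},\qquad y=U^\top\rho(x),\qquad F(x)=H(y)+\frac12\|x\|^2.$$
The symmetric Jacobian $\rho'$ has norm at most one and is $O(1/r)$-Lipschitz. For $r\ge\sqrt D$, the function $F$ is therefore $O(1)$-smooth, with $F(0)-\inf F\le6\pi D$.

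*Large gradient.* Suppose $x$ has reach less than $D$. Let $j$ be the first index with $y_j<1$. Then $\Psi(y_{j-1})=1$, so
$$\langle u_j,U\nabla H(y)+\rho(x)\rangle=\partial_jH(y)+y_j\le-\frac6{1+y_j^2}+y_j\le-1.$$
We have $\nabla F=\rho'U\nabla H+x$. If $\|x\|>\sup\|\nabla H\|+1$, then $\|\nabla F\|>1$. On the remaining ball, $\rho'\to I$ and $\rho(x)\to x$ as $r\to\infty$, uniformly in $x$ and $d$. Choose $r$, depending only on $D$, so that $\nabla F$ is at distance less than $1/2$ from $U\nabla H+\rho(x)$ on that ball. In both cases $\|\nabla F(x)\|>1/2$.

*Oracle.* Let $\omega_j(y)$ be $4\max_{i\ge j}y_i-1$, clipped to $[0,1]$. Return
$$\nabla F(x)+(z/p-1)v(x),\qquad v(x)=\rho'(x)U\sum_j(1-\omega_j(y))\nabla f_j(y).$$
The $j$th summand is nonzero only if $y_{j-1}>\frac12$ and $y_i<\frac12$ for all $i\ge j$. At most one summand is therefore nonzero at any point. Each summand is bounded and Lipschitz with absolute constants, so the same holds for $v$.

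Consequently there is an absolute $C_1\ge1$ such that $F$ is $C_1$-smooth, the variance is at most $C_1^2/p$, and Assumption 4 holds with constant $C_1/\sqrt p$.

If $x$ has reach at most $k$, then $\nabla f_j=0$ for $j\ge k+2$, and $\omega_{k+1}=0$. The weights $\omega_1,\dots,\omega_k$ depend only on $y_1,\dots,y_k$. For $z=0$ the term $\nabla f_{k+1}$ cancels. This proves (C1).

*Scaling.* Let $\ell(\theta)=2\epsilon bF(\theta/b)$, with
$$p=\frac{4C_1^2\epsilon^2}{\sigma^2},\qquad D=\Big\lfloor\frac{\Delta}{12\pi\epsilon b}\Big\rfloor.$$
Take $b=2C_1\epsilon/L$ for NC and $b=\sigma/L$ for MS. In both classes $p=\Theta(N/Q)$, so $p\le1$. The assumptions of the class, (C2), and the orders of $D$ and $D/p$ follow by substitution. □

### 4.4. The Round–Work Trade-Off

**Theorem 1.** *There are absolute constants $0<c_1\le1/4$ and $0<c_0\le c_1/200$ with the following property. Consider any of the three classes and any stationary environment. Let $N\le T\le c_0Q/K$ and $h=\lceil T/N\rceil$. If $(T,W)$ is achievable, then*
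$$T\,Y_h(W/T)\ge c_1Q.\tag{5}$$

**Proof.** For small enough $c_0$, Lemmas 4 and 5 give a chain to which Lemma 3 applies. Let $\lambda=D/(8T)$, so that $\lambda h=\Omega(1)$.

Let $w_{i,t}$ be the expected number of queries of client $i$ in round $t$, conditional on the entire environment. The algorithm has seen only $\mathcal E_t$, and all other randomness is independent of the environment. Hence $w_{i,t}$ is $\mathcal E_t$-measurable. Put $\bar w_t=\mathbb E\sum_iw_{i,t}$, so that $\sum_t\bar w_t\le W$.

A query of client $i$ in round $t$ has delay in $[jh,(j+1)h)$ only if
$$i\in S_{t+jh}\cup\dots\cup S_{t+jh+h-1}.$$
Since $w_{i,t}$ is also $\mathcal E_{t+jh}$-measurable, stationarity and (1) bound the expected number of such queries in round $t$ by $Y_h(\bar w_t)$. By (3) and concavity,
$$\frac D{11p}\le\sum_{t=1}^T\sum_{j\ge0}e^{-\lambda jh}\,Y_h(\bar w_t)\le\frac{T\,Y_h(W/T)}{1-e^{-\lambda h}}.$$
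Since $D/p=\Theta(Q)$, this proves (5). The constant $c_1$ does not depend on $c_0$, so $c_0$ may be decreased afterwards. □

For the upper bounds we use two published results. Suppose a method takes $I$ steps with conditionally unbiased gradient estimates of variance at most $V$.

- Under Assumption 1, a random iterate of SGD with a suitable constant step size satisfies $\mathbb E\|\nabla\ell\|^2=O\big(L\Delta/I+\sqrt{L\Delta V/I}\big)$ [20].
- Under Assumptions 1 and 2, the accelerated method AC-SA started at $\theta_0$ has expected gap $O\big(L\|\theta_0-\theta^*\|^2/I^2+V/(\mu I)\big)$, where $\theta^*$ is the minimizer [21].

**Lemma 6.** *Each of the following base methods returns an $\epsilon$-solution with probability at least $9/10$.*

1. *For NC: $O(N)$ steps of SGD with $V=O(\sigma^2N/Q)$.*
2. *For SC: stages $j=J-1,\dots,0$, where $J=\lceil\ln(\Delta/\epsilon)\rceil+2$. Stage $j$ restarts AC-SA for $O(N)$ steps with $V=O(2^j\sigma^2N/Q)$.*

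**Proof.** For NC we have $V=O(\epsilon^2)$, so $O(N)$ steps give $\mathbb E\|\nabla\ell\|^2\le\epsilon^2/10$.

For SC we have $V=O(2^j\mu\epsilon N)$. By strong convexity, $O(N)$ steps turn an expected gap $G$ into at most $G/8+2^j\epsilon/40$. The final expected gap is at most
$$8^{-J}\Delta+\sum_{j\ge0}4^{-j}\epsilon/40<\epsilon/10.$$
Markov's inequality finishes both cases. □

**Theorem 2.** *Consider a product environment. Let $N\le T\le c_0Q/K$ and suppose (5) holds. Then Algorithm 1 achieves $(O(T),O(W))$ in class NC. In class SC it achieves the same pair with both entries multiplied by $\ln(\Delta/\epsilon)$.*

**Proof.** Take $h=\lceil T/N\rceil$ and $w=W/T$, and write $Y=Y_h(w)$. By (5), $Y\ge c_1Q/T\ge200K$.

In a fixed phase, let $G$ count the gradients whose delay is less than $h$. All of them arrive within the phase, and stationarity gives $\mathbb EG\ge hY/2$. The clients' contributions to $G$ are independent and lie in $[0,Kh]$, so $\operatorname{Var}G\le Kh\,\mathbb EG$. By Chebyshev's inequality,
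$$\Pr(G<hY/4)\le8K/Y\le1/25.$$

Suppose the base method needs $I$ steps, and run $2I$ phases. By Markov's inequality, at least $I$ phases produce a step with probability at least $23/25$. This requires no independence between phases.

Condition on the environment and the random rounding. Each accepted mean is then conditionally unbiased, with variance at most $4\sigma^2/(hY)=O(\sigma^2N/Q)$. Lemma 6 applies, and the total failure probability is below $1/3$. The run uses $4Ih$ rounds and work at most $2Ihw$. Since $h\le2T/N$, the claims follow. □

**Remark 1.** Some restriction on dependence between clients is necessary in Theorem 2. If nobody is ever authorized with probability $1/2$, and everybody is always authorized otherwise, the yield is large but success probability $2/3$ is impossible.

The uniform environment is not a product, so we give it a separate collection routine. If only authorized clients compute, $b$ oracle replies take $\lceil b/(MK)\rceil$ rounds and work $b$. We call this *direct collection*.

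**Lemma 7.** *Consider the uniform environment, and positive integers $b,h$ with $b\le Kh\min\{n,Mh\}$. The server can obtain the mean of at least $b$ independent replies at prescribed points in $O(h)$ expected rounds, with work at most $4b\max\{1,n/(Mh)\}$.*

**Proof.** If $b\le MKh$, use direct collection. Otherwise let $m=\lceil\min\{n,Mh\}/2\rceil$, so that $m\le b$. Every client computes $\lceil b/m\rceil\le2Kh$ replies. This takes at most $2h$ rounds and work at most $2nb/m$.

The server then averages the uploads of the first $m$ distinct authorized clients, breaking ties uniformly. Until it has them, each round brings at least $M/2$ new clients in expectation. The final count is at most $m-1+M$. By optional stopping, the expected wait is at most $2(m-1+M)/M\le h+2$. The selection is independent of the replies. □

**Theorem 3.** *Consider the uniform environment. Let $T_0\le T\le c_0Q/(MK)$, and put*
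$$s=\frac Q{MKT},\qquad W^*=Q\max\Big\{1,\frac{nN}{MT}\Big\}=\max\{Q,nKNs\}.$$

1. *In all three classes, every achievable pair $(T,W)$ has $W\ge c_1W^*/4$.*
2. *If $W^*\le nKT$, then $(O(T),O(W^*))$ is achievable in classes SC and NC, and $(O(T\log^2s),O(W^*\log s))$ is achievable in class MS.*

No algorithm can make more than $nKT$ queries. By part 1, the hypothesis of part 2 is therefore necessary, up to a constant factor in $T$.

**Proof.** *Lower bound.* In the stated range $T\ge N$, so Theorem 1 applies with $h\le2T/N$. The $M$ clients in $S_0$ have $\pi_i^h=1$, and all others have $\pi_i^h\le hM/n$. Hence
$$Y_h(w)\le\min\{w,\ MK+whM/n\}.$$
Inequality (5) gives $W\ge c_1Q$ and
$$c_1Q\le MKT+\frac{2M}{nN}\,TW.$$
The first term on the right is at most $c_1Q/2$, which proves part 1.

For the upper bounds it suffices to bound the expected number of rounds. Stopping at ten times that bound adds at most $1/10$ to the failure probability. The hypothesis $W^*\le nKT$ says that
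$$Q\le nKT,\qquad NQ\le MKT^2.\tag{6}$$

*Classes NC and SC.* Use Lemma 6, treating NC as the single stage $j=0$. In stage $j$, collect each batch with
$$b_j=\lceil2^{-j}Q/N\rceil,\qquad h_j=\lceil2^{1-j/2}T/N\rceil.$$
If $b_j=1$, use direct collection. Otherwise $b_j\le2^{1-j}Q/N$, and (6) gives the hypothesis of Lemma 7.

Stage $j$ then uses $O(N+2^{-j/2}T)$ expected rounds and work $O(N+2^{-j/2}W^*)$. The terms $N$ sum to $O(T_0)$, and $T_0\le T\le W^*$. This proves the claim for both classes.

*Class MS.* Let $\eta=\epsilon/(100L)$. Starting from $\theta_0=0$, take $I=\lceil10^4T_0\rceil$ steps
$$\theta_{k+1}=\theta_k-\eta v_k/\|v_k\|,$$
with no move if $v_k=0$. The estimates $v_k$ are built as follows.

Let $J$ be the smallest integer with $2^J\ge100\sigma/\epsilon$. Put $t_0=T/T_0$ and $B=MKt_0=\sigma/(\epsilon s)$. Call a scale $j\in\{0,\dots,J\}$ *low* if $2^j\le B$, and *high* otherwise. The number $\Lambda$ of high scales is $O(\log s)$. Set
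$$b_j=\Big\lceil4^j\sqrt{B/2^j}\Big\rceil\ \text{ for low }j,\qquad b_j=\Lambda4^j\ \text{ for high }j.$$
Then $\sum_j4^j/b_j\le5$.

If $2^J$ divides $k$, let $v_k$ be the mean of at least $b_J$ gradients at $\theta_k$. Otherwise let $2^j$ be the largest power of two dividing $k$. Let $v_k$ be $v_{k-2^j}$ plus the mean of at least $b_j$ differences $g(\theta_k,\xi)-g(\theta_{k-2^j},\xi)$.

The error $v_k-\nabla\ell(\theta_k)$ is a sum of martingale differences, at most one per scale. The term at scale $j$ has second moment at most $(\epsilon/100)^24^j/b_j$. This follows from Assumption 4 for $j<J$, and from Assumption 3 for $j=J$. Hence
$$\mathbb E\|v_k-\nabla\ell(\theta_k)\|\le3\epsilon/100.$$
Smoothness gives
$$\ell(\theta_{k+1})\le\ell(\theta_k)-\eta\|\nabla\ell(\theta_k)\|+2\eta\|v_k-\nabla\ell(\theta_k)\|+L\eta^2/2.$$
Summing over $k$ shows that a uniformly random iterate has $\mathbb E\|\nabla\ell\|\le\epsilon/10$.

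It remains to count the cost. Since $2^J\le200\sigma/\epsilon\le200T_0$, scale $j$ is used $O(T_0/2^j)$ times. Direct collection at the low scales takes work $O(T_0B)=O(Q)$ and $O(T_0+T_0B/(MK))=O(T)$ rounds.

At a high scale, use Lemma 7 with $h_j=\lceil200\Lambda t_02^j\rceil$. Its hypothesis holds because $t_0\ge1$ and, by (6), $\sigma/\epsilon\le nKt_0$. The high scales use $O(\Lambda^2T)$ expected rounds in total. Their work is
$$O\Big(\sum_{j\text{ high}}\Big(\Lambda T_02^j+\frac{nT_0}{Mt_0}\Big)\Big)=O\Big(\Lambda Q+\Lambda\frac{nT_0^2}{MT}\Big)=O(\Lambda W^*),$$
where we used $T_0^2=NQ$. □

**Remark 2.** FedUMF itself gains at most a constant factor on the term $Q/(MK)$, whatever its step sizes and fusion coefficient. Its output is unchanged if we omit all updates that are never uploaded, which leaves at most $2MK$ queries per round. Lemma 3 allows the knowledge of future authorizations that this omission requires. If $N\le c_0Q/K$, it follows that FedUMF needs $\Omega(Q/(MK))$ rounds and hence work $\Omega(nQ/M)$. (Runs shorter than $N$ are first padded with idle rounds.) In classes SC and NC, Theorem 3 improves the number of rounds by a factor of order $s$ and the work by at least that order.

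**Remark 3.** The result for NC tolerates some heterogeneity. Suppose client $i$ has an oracle of variance at most $\sigma^2$ for its own loss $\ell_i$, with $\ell=\frac1n\sum_i\ell_i$ and $\frac1n\sum_i\|\nabla\ell_i-\nabla\ell\|^2\le\zeta^2$. In the range of Theorem 3 we have $b_0>MKh_0$, so Lemma 7 averages a uniform set of $m$ clients. The estimate stays unbiased and gains variance at most $\zeta^2/m$. The same trade-off therefore holds when $\zeta^2=O(\epsilon^2\min\{n,MT/N\})$.

## 5. Examples

We evaluate (5) in two product environments. In both we take class NC, $N\le T\le c_0Q/K$ and $h=\lceil T/N\rceil$.

### 5.1. Advance Notice

Suppose each client is authorized in each round independently with probability $M/n$, where $Mh\le n$. Each authorization is announced $\tau\ge0$ rounds ahead, and the notices $\tau$ are independent and identically distributed. Put
$$\bar\tau=\mathbb E\min\{\tau+1,h\}=\sum_{t=0}^{h-1}\Pr(\tau\ge t).$$
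At time $0$, a client holds an announcement for one of the rounds $0,\dots,h-1$ with probability between $M\bar\tau/(2n)$ and $M\bar\tau/n$. Such a client has $\pi_i^h=1$, and every other client has $\pi_i^h\le hM/n$. Thus
$$\min\{w,MK\bar\tau/2\}\le Y_h(w)\le MK\bar\tau+whM/n.$$

Let $s=Q/(MKT)$. If $s\le\bar\tau/2$, Theorem 2 gives $O(T)$ rounds with the optimal work $O(Q)$. If $s\ge2\bar\tau/c_1$, Theorem 1 forces work $\Omega(nNQ/(MT))$, the same order as with no notice. The speed-up available without extra work is therefore of the order of $\bar\tau$.

### 5.2. Unequal Participation Rates

Let $K=1$, and authorize client $i$ independently in each round with probability $i^{-\beta}$, where $0<\beta<1$. Put $M=\sum_ii^{-\beta}$. For $1\le w\le n$,
$$\tfrac14\min\{w,hw^{1-\beta}\}\le Y_h(w)\le\min\{w,\ M+C_\beta hw^{1-\beta}\}.$$
For the lower estimate, let the first $\lfloor w\rfloor$ clients always compute. For the upper estimate, use $\pi_i^h\le hi^{-\beta}$ for $i\notin S_0$.

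When $T\le c_0Q/M$, Theorems 1 and 2 therefore give the work
$$\max\Big\{Q,\ \big(NQ/T^{1+\beta}\big)^{1/(1-\beta)}\Big\},$$
provided this is at most $nT$. The constants in rounds and work depend only on $\beta$. The exponent of the trade-off thus depends on how participation is distributed among the clients, as well as on its total rate.

## 6. Conclusions

Computation by unauthorized clients can save many communication rounds, at a price set by how predictable authorization is. Under uniform selection, we determined this price up to constants for strongly convex and non-convex losses with identically distributed clients. Any speed-up beyond a constant requires work proportional to the whole population, and advance notice can remove this cost. Logarithmic gaps remain for mean-squared smoothness under uniform selection, and for strongly convex losses in product environments. Strongly heterogeneous data, and authorization that reacts to the computed gradients, are not covered by our matching bounds.
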